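# On the Existence of *A Priori* Weights for Coherent and Highly Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that weights can replace incoherence in Basis Pursuit, even when the atoms vastly outnumber the dimension. For every dictionary and every *a priori* distribution on its atoms, we prove that fixed weights exist with a recovery guarantee that involves no coherence, isometry or conditioning hypothesis. It depends on the spark and on a count of sign patterns, and the number of atoms otherwise enters only through its logarithm. For every Chebyshev system of dimension $n$, on any grid, Weighted Basis Pursuit then recovers all signals on most supports of size $\sqrt n$, up to logarithmic factors. For diffuse priors we prove that no weights do better. Once rare pairs of colliding atoms are excluded, random signals with a nearly linear number of atoms are recovered. The positive results extend to Fourier, moment and deconvolution dictionaries in any fixed number of variables.

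**Index Terms**

Sparse Representations, Weighted Basis Pursuit, Coherent Dictionaries, *A Priori* Knowledge, Chebyshev Systems, Super-Resolution.

## I. Introduction

Let $\mathcal D=\{g_j\}_{j\in\Omega}$ be a dictionary of $d$ atoms in $\mathbb R^n$, with synthesis matrix $D$. We wish to recover the coefficients of

$$f=\sum_{j\in\Gamma}b_jg_j,$$

where $\Gamma\subset\Omega$ is small and unknown. If every $k$ atoms are linearly independent and $|\Gamma|\le k/2$, this is the sparsest representation of $f$ [3]. Basis Pursuit (BP) [2] can miss it even for $|\Gamma|=2$.

*Divorra Escoda, Granai and Vandergheynst* [1] proposed to use prior knowledge to reach more coherent dictionaries. They analyzed Weighted Basis Pursuit (WBP),

$$\min_{\mathbf b}\|W^{-1}\mathbf b\|_1\quad\text{s.t.}\quad D\mathbf b=f,\tag{1}$$

where $W$ is diagonal with entries $w_j\in(0,1]$. Their coherence bound improves on the classical one when the weights already favor the unknown support. They left open where suitable weights come from.

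We ask how much coherence can be overcome when the only prior knowledge is a distribution $p$ from which the atoms of $\Gamma$ are drawn. The distribution may be uniform, and the weights are fixed before the signal is seen. The most coherent dictionaries in use are fine discretizations of parametric families, so the redundancy $d/n$ must be allowed to be very large.

The results are the following:

- A recovery bound for WBP, valid for every dictionary and every prior, in which no metric property of the dictionary appears (Theorem 1).
- A structure theorem: after weighting and a change of coordinates, every atom has a dual certificate that is sensitive to only $O(\log d)$ directions, and these directions are evenly spread (Theorem 2).
- The threshold of optimally weighted BP, up to logarithms, for every Chebyshev dictionary and every diffuse prior (Corollary 1 and Theorem 3).

## II. Recovery of Exact Sparse Representations

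Classical guarantees assume a small Babel function [4] or, for random supports, small coherence and spectral norm [6]. Later analyses of (1) concern random measurements or matrices with a restricted isometry property [7], [8], [9]. *Juditsky and Nemirovski* [10] optimize the weights in a verifiable sufficient condition, which a given dictionary need not satisfy.

Two works in sparse regression are close to ours in spirit. *Kelner et al.* [11] repair the Lasso by rescaling the columns, under a structural hypothesis on the covariance. *Chandrasekaran, Meka and Stavropoulos* [12] treat arbitrary designs and random supports. They use a non-diagonal change of basis and bound the prediction error, with a doubly logarithmic dependence on a condition number. We need exact coefficients from the program (1) itself.

For parametric families, nonnegative signals are recovered in Chebyshev systems that contain the constants [13]. Signed signals have been treated for specific kernels [14], or under decay and curvature hypotheses on the correlation between atoms [15]. Priors for spectral estimation are considered in [16]. We assume nothing about correlations.

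We use the criterion of *Fuchs* [5]. Given $\sigma\in\{\pm1\}^\Gamma$, a *certificate* is a vector $y$ such that

$$\langle y,g_j\rangle=\sigma_j/w_j\quad(j\in\Gamma),\qquad|\langle y,g_z\rangle|<1/w_z\quad(z\notin\Gamma).\tag{2}$$

If one exists and the atoms of $\Gamma$ are independent, then every $\mathbf b$ supported in $\Gamma$ with $\sigma_jb_j\ge0$ is the unique solution of (1) for $f=D\mathbf b$.

We also use four known facts.

- **(F1)** Linear images of log-concave laws are log-concave. The Gaussian measure of a section of a convex set is log-concave in the position of the section [17].
- **(F2)** A standard Gaussian vector conditioned on a convex set has covariance $\preceq I$ [18].
- **(F3)** The standard deviation of a nonnegative variable with a log-concave density is at most its mean [19].
- **(F4)** Let $X_l$ be independent positive semidefinite matrices of order at most $d^3$, possibly scalars, with $\|X_l\|\le\kappa$. By the matrix Chernoff bound [20], except with probability $d^{-7}$,

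$$\Big\|\sum_lX_l\Big\|\le2\Big\|\sum_l\mathbb EX_l\Big\|+10\kappa\log d.$$

Throughout, $L=\log d$, unmarked norms are Euclidean or operator norms, and $C$ denotes absolute constants.

## III. Including *A Priori* Information

### A. Main Result

***Definition 1:*** The *growth function* $\Pi(q)$ of $\mathcal D$ is the maximum, over $a_1,\dots,a_q\in\mathbb R^n$, of the number of elements of $\{\pm1\}^q$ of the form

$$\big(\operatorname{sign}\langle a_1,g_j\rangle,\dots,\operatorname{sign}\langle a_q,g_j\rangle\big),\qquad j\in\Omega.$$

This is the usual count of Vapnik–Chervonenkis theory. It is unchanged by invertible linear maps and by positive rescaling of the atoms. Always $\Pi(q)\le d$, but for the families of Sec. VI it stays bounded as the grid is refined.

***Theorem 1:*** There is an absolute constant $C$ with the following property. Suppose that every $k$ atoms of $\mathcal D$ are independent, where $2\le k\le d$, and let $p$ be any probability distribution on $\Omega$. Put

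$$q=\lceil CL^3\rceil,\qquad\delta=C\,\frac{\Pi(q)\,L^8}{k^2}.$$

There are a weighting matrix $W=W(\mathcal D,p)$ and a symmetric relation on $\Omega$, called *collision*, such that two independent draws from $p$ collide with probability at most $\delta$. Moreover, for independent draws $x_1,\dots,x_m$ from $p$:

1) With probability at least $1-m^2\delta$, WBP recovers every signal supported in $\{x_1,\dots,x_m\}$.
2) Let $m\le k/(CL^5)$. Delete every draw that collides with another, and give the remaining atoms independent uniform signs. With probability at least $1-1/d$, WBP recovers every signal with this support and these signs.

In part 2, the expected fraction of deleted draws is at most $m\delta$.

### B. Removing the Most Likely Atoms

By enlarging $C$ we may assume that $k$ and $d$ exceed any fixed constant. Linear functionals take arbitrary values on $k$ independent atoms, so $\Pi(q)\ge k$. In both parts we may therefore assume $m\le k/2$.

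Let $A$ consist of the $k'=\lfloor k/2\rfloor$ most likely atoms. Project the others on the orthogonal complement of $\operatorname{span}(g_j:j\in A)$. Every $k'$ projected atoms are independent, each has probability at most $1/k'$, and their growth function is at most $\Pi$.

Take a certificate for $\Gamma\setminus A$ in the span of the projected dictionary. It is orthogonal to the atoms of $A$. Set $1/w_j=\eta$ on $A$. The atoms of $\Gamma\cup A$ are independent, so we can add a vector of size $O(\eta)$ whose inner products are $\sigma_j\eta$ on $\Gamma\cap A$ and zero on the rest of $\Gamma\cup A$. For small $\eta$ this gives (2). One $\eta$ serves the finitely many pairs $(\Gamma,\sigma)$, and a common rescaling puts the weights in $(0,1]$.

Thus, renaming $k'$ as $k$, we assume in Secs. IV and V and in the Appendix that

$$p_j\le1/k,\qquad\sum_jp_j\le1,\qquad|\Omega|\le d,\qquad n\le d.$$

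A draw from $A$ is called *void*. It collides with nothing and contributes zero to every sum.

## IV. Construction of the Weights

***Theorem 2:*** Put $\ell=450L$ and $\lambda=2056\,\ell/k$. There are a positive definite matrix $T$, numbers $c_j\ge1$, vectors $y_j$ and orthogonal projectors $P_j$ such that, with $u_j=Tg_j/\|Tg_j\|$ and $B_j=[\,y_j\ \ P_j\,]\in\mathbb R^{n\times(n+1)}$,

$$P_ju_j=u_j,\qquad\langle y_j,u_j\rangle=c_j,\qquad\|B_j\|_F^2\le\ell,\tag{3}$$

$$c_z-|\langle y_j,u_z\rangle|>0,\qquad c_z-|\langle y_j,u_z\rangle|\ge\tfrac12\|u_z-P_ju_z\|\qquad(z\ne j),\tag{4}$$

$$\sum_jp_jB_jB_j^T\preceq\lambda I.\tag{5}$$

The weights of Theorem 1 are

$$w_j=\frac1{c_j\|Tg_j\|}.\tag{6}$$

By (4), the certificate $y_j$ of a single atom tolerates every perturbation of length less than $1/2$ in the kernel of $P_j$. This holds however many near copies the atom has.

The proof combines two known ideas. The numbers $c_j$ equalize the Gaussian areas of the facets of a polytope, as in the Gaussian Minkowski problem [23]. The matrix $T$ plays the role of the radial isotropic position of *Barthe* [22] and *Forster* [21]. Here it must balance the thin directions of the facets, which themselves depend on $T$.

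### A. Facets of Equal Gaussian Area

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$, and let $\varphi$ be the standard normal density. Put $t=10\sqrt L$ and $\nu=\varphi(t)$. For a symmetric matrix $H$ and $c\in[1,2t]^\Omega$, take $T=e^{-H}$ and define

$$K=\{y:|\langle y,u_j\rangle|\le c_j\ \text{for all }j\},\qquad\Psi_H(c)=\log\gamma(K)-\nu\sum_jc_j.$$

The function $\Psi_H$ is concave by (F1). The facets of $K$ are described by

$$Y_j=c_ju_j+\xi-\langle\xi,u_j\rangle u_j,\qquad E_j=\{Y_j\in K\},\qquad\beta_j=\mathbb P(E_j).$$

When $\beta_j>0$, let $y_j$ and $S_j$ be the mean and covariance of $Y_j$ given $E_j$. Let $P_j$ project on the eigenspaces of $S_j$ with eigenvalue at most $1/4$. Finally, put

$$Q_j=y_jy_j^T+2(I-2S_j)_+\ \succeq\ B_jB_j^T,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix.

If no other $u_z$ is parallel to $u_j$, each $\langle Y_j,u_z\rangle$ with $z\ne j$ has a density. By dominated convergence, $\beta_j$ is then continuous in $(u,c)$, and so is $Q_j$ where $\beta_j>0$.

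***Lemma 1:*** If $c$ maximizes $\Psi_H$ on $[1,2t]^\Omega$, then $c_j\ge0.9t$, $\beta_j\ge d^{-2}$ and $\operatorname{tr}Q_j\le\ell$ for all $j$, and (3) and (4) hold.

*Proof:* When all $c_j$ equal $t$, we have $\gamma(K)\ge1-d\nu$ and so $\Psi_H\ge-2dt\nu$. The maximizer therefore satisfies

$$\frac{\varphi(c_j)}{c_j}\le\mathbb P\big(|\langle\xi,u_j\rangle|>c_j\big)\le1-\gamma(K)\le2dt\nu\le\frac12.$$

Hence $\varphi(c_j)\le4dt^2\nu$, which gives $c_j^2\ge t^2-3L\ge(0.9t)^2$.

In particular, $c_j$ can be decreased within the box, so

$$0\le\frac{\partial\Psi_H}{\partial c_j}=\frac{2\varphi(c_j)\beta_j}{\gamma(K)}-\nu.$$

It follows that $\beta_j\ge1/(16dt^2)\ge d^{-2}$.

Conditioning on $E_j$ has relative entropy $\log(1/\beta_j)\le2L$. Let $s_i$ be the eigenvalues of $S_j$ on $u_j^\perp$, which are positive. Since Gaussians maximize entropy for a given covariance,

$$\|y_j-c_ju_j\|^2+\sum_i(s_i-1-\log s_i)\le4L.$$

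Thus $\|y_j\|^2\le404L$. Also $S_j$ has at most $22L$ eigenvalues not exceeding $1/2$, including the zero eigenvalue along $u_j$. This proves $\operatorname{tr}Q_j\le\ell$ and (3).

Given $E_j$, the variables $c_z\pm\langle Y_j,u_z\rangle$ are nonnegative and log-concave. By (F3),

$$c_z-|\langle y_j,u_z\rangle|\ge(u_z^TS_ju_z)^{1/2}\ge\tfrac12\|u_z-P_ju_z\|.$$

The middle term is positive because $u_z$ is not parallel to $u_j$. ■

### B. Balancing the Facets

*Proof of Theorem 2:* Put $\alpha=256\ell$, so that $\lambda=8(\alpha+\ell)/k$. Let $\chi:[0,1]\to[0,1]$ be continuous, zero near $0$ and one on $[d^{-2},1]$. The matrix

$$\Theta(H,c)=\sum_jp_j\big(\alpha u_ju_j^T+\chi(\beta_j)Q_j\big)$$

depends continuously on $(H,c)$. For each integer $h\ge1$, Kakutani's fixed point theorem gives a pair $(H,c)$ such that:

- $c$ maximizes $\Psi_H$ on $[1,2t]^\Omega$;
- $H$ maximizes $H'\mapsto\operatorname{tr}\big(H'(\Theta(H,c)-\lambda I)\big)$ on $\{0\preceq H'\preceq hI\}$.

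Lemma 1 applies, so $\chi(\beta_j)=1$ and $\operatorname{tr}\Theta\le\alpha+\ell$. The matrix $H$ equals $hI$ on the eigenspaces of $\Theta$ above $\lambda$ and vanishes on those below $\lambda$. In particular, $H$ and $\Theta$ have a common orthonormal eigenbasis.

If $\Theta\preceq\lambda I$ for some $h$, we are done. Suppose otherwise, and let $h\to\infty$. Along a subsequence, the eigenbasis and all $u_j,c_j,Q_j$ converge, and the eigenvalues of $H$ converge in $[0,\infty]$. From now on the symbols denote the limits.

Let $Z$ be spanned by the limit eigenvectors whose $H$-eigenvalue diverges, and put $\rho=\dim Z\ge1$. Divergent eigenvalues are eventually positive, and the others are eventually below $h$. Therefore

$$\operatorname{tr}(P_Z\Theta)\ge\lambda\rho,\qquad v^T\Theta v\le\lambda\|v\|^2\quad(v\perp Z),\tag{7}$$

where $P_Z$ projects on $Z$. In particular $\rho\le k/8$. The matrices $e^{-H}$ converge to a symmetric matrix with kernel $Z$, so $u_j\perp Z$ whenever $g_j\notin Z$.

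We contradict (7) by separating three kinds of atoms.

*1) Degenerate atoms.* Let $\Omega_0=\{j:g_j\in Z\}$, so that $|\Omega_0|\le\rho$. Let $\Omega_1$ contain the $j\notin\Omega_0$ for which $u_j$ is parallel to another $u_z$ with $z\notin\Omega_0$. We claim that $|\Omega_0\cup\Omega_1|\le2\rho$.

Otherwise, choose $2\rho+1$ or $2\rho+2$ of these atoms, taking either none or at least two from each parallel class of $\Omega_1$. They are independent, because $2\rho+2\le k$. Their span loses at least half its dimension modulo $Z$, which is impossible.

These atoms therefore contribute at most $2\rho(\alpha+\ell)/k=\lambda\rho/4$ to $\operatorname{tr}(P_Z\Theta)$.

*2) Atoms correlated with $\Omega_0$.* For $z\in\Omega_0$, apply (7) to $v=u_z-P_Zu_z$. This gives

$$\alpha\sum_{j\notin\Omega_0}p_j\langle u_j,u_z\rangle^2\le\lambda.$$

So the remaining atoms with $|\langle u_j,u_z\rangle|\ge1/8$ for some $z\in\Omega_0$ have probability at most $64\rho\lambda/\alpha$. They have $u_j\perp Z$, so they contribute at most $64\rho\lambda\ell/\alpha=\lambda\rho/4$.

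*3) All other atoms.* No other $u_z$ is parallel to such a $u_j$. Thus $Q_j$ is still given by the formulas of Sec. IV-A, and $\beta_j\ge d^{-2}$.

Let $E'\supset E_j$ be the event that $Y_j$ satisfies the constraints indexed outside $\Omega_0$. It is independent of $P_ZY_j=P_Z\xi$. For $z\in\Omega_0$, the variable $\langle Y_j,u_z\rangle$ has mean at most $t/4$ in modulus and variance at most one. Since $c_z\ge0.9t$,

$$\mathbb P(E'\setminus E_j)\le de^{-t^2/8}\le d^{-11}.$$

Take a unit vector $e\in Z$ and put $\zeta=\langle Y_j,e\rangle$. Both $\zeta$ and $\zeta^2-1$ have mean zero on $E'$. By Cauchy–Schwarz, their conditional means given $E_j$ are at most $\sqrt2\,d^{-7/2}$ in modulus. By (F2) we have $(I-2S_j)_+\preceq I-S_j$, so $e^TQ_je\le d^{-3}$.

Since $\lambda\ge1/d$, the three contributions give

$$\operatorname{tr}(P_Z\Theta)\le\rho(\lambda/2+d^{-3})<\lambda\rho,$$

contrary to (7). ■

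## V. Exact Recovery Bounds for Weighted BP

Fix the objects of Theorem 2, and write $|v|_j=\|B_j^Tv\|$. For a draw $x'$ from $p$, (3) and (5) give

$$|v|_j\le\sqrt\ell\,\|v\|,\qquad\mathbb E|v|_{x'}^2\le\lambda\|v\|^2,\qquad\mathbb E\|B_j^TB_{x'}\|^2\le\lambda\ell.\tag{8}$$

Let $v_{xz}$ be the normalization of $u_z-P_xu_z$, or zero if this vector vanishes. Put $\theta=10^{-3}/L$.

***Definition 2:*** An atom $z$ is a *neighbor* of $x$ if $|u_z|_x\ge\theta$. An atom $x'$ *disturbs* $x$ if $|v_{xz}|_{x'}\ge\theta$ for some neighbor $z$ of $x$. Two atoms $x,x'$ *collide* if one disturbs the other or if $\|B_x^TB_{x'}\|\ge\theta/L$.

Every atom collides with itself, so non-colliding draws that are not void are distinct.

### A. Sufficient Condition for Exact Recovery

***Lemma 2:*** Given $\Gamma$, signs $\sigma$ and vectors $e_x$, put

$$y=\sum_{x\in\Gamma}(\sigma_xy_x+e_x),\qquad\Delta_x=y-\sigma_xy_x-e_x.$$

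Suppose that

$$e_x=-P_x\Delta_x\qquad(x\in\Gamma).\tag{9}$$

Suppose also that $|\langle\Delta_x,v_{xz}\rangle|\le1/4$ whenever $z$ is a neighbor of $x\in\Gamma$, and that $|\langle y,u_z\rangle|\le1/4$ for all other $z$. Then $Ty$ is a certificate for the weights (6).

*Proof:* By (9), $y=\sigma_xy_x+(I-P_x)\Delta_x$. Hence $\langle y,u_x\rangle=\sigma_xc_x$. For a neighbor $z\ne x$ of $x$, (4) gives

$$|\langle y,u_z\rangle|\le|\langle y_x,u_z\rangle|+\tfrac14\|u_z-P_xu_z\|<c_z.$$

For the other atoms, $|\langle y,u_z\rangle|\le1/4<c_z$. Multiplying each relation by the corresponding $\|Tg_j\|$ gives (2). ■

### B. Collisions Are Rare

An atom may have a huge number of neighbors, so a union bound over them is useless. We instead remove the ranges of many projectors $P_x$ at once. Many collisions then become visible through a single linear map, where the growth function counts them.

***Lemma 3:*** Two independent draws collide with probability at most $C\,\Pi(q)L^8/k^2$.

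*Proof:* By (8), the event $\|B_x^TB_{x'}\|\ge\theta/L$ has probability at most $CL^6/k$. This is acceptable because $\Pi(q)\ge k$. It remains to bound the probability $\delta_0$ that $x'$ disturbs $x$. Put

$$\epsilon=\frac{\theta}{6\sqrt\ell},\qquad N=\Big\lfloor\frac{\epsilon^2}{80\lambda}\Big\rfloor.$$

If $N=0$, then $k\le CL^4$ and the claim is trivial. Otherwise $N\ge k/(CL^4)$.

*1) A random quotient.* Draw $x_1,\dots,x_N$, and define orthogonal projectors $R_0=0,R_1,\dots,R_N$ as follows. Accept $i$ if $\|R_{i-1}P_{x_i}\|\le1/2$. In that case $R_i$ projects on the sum of the ranges of $R_{i-1}$ and $P_{x_i}$. Otherwise $R_i=R_{i-1}$.

A unit vector in the range of $R_i-R_{i-1}$ has the form $(I-R_{i-1})u$, with $P_{x_i}u=u$ and $\|u\|\le2$. Thus

$$\|R_iv\|^2-\|R_{i-1}v\|^2\le4\|P_{x_i}(I-R_{i-1})v\|^2.\tag{10}$$

For a fixed unit vector $v$, (5) bounds the conditional mean of this increment by $4\lambda$. So $\mathbb E\|R_iv\|^2\le4\lambda i$.

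*2) Many pairs are visible.* For each pair in which $x'$ disturbs $x$, fix a neighbor $z$ witnessing this, and put $v=v_{xz}$. Call $(i,x')$ *visible* if $x'$ disturbs $x_i$, the index $i$ is accepted, and the corresponding $v$ satisfies $\|R_Nv\|\le\epsilon$.

Fix such a pair $(x,x')$ and condition on $x_i=x$. Rejection has probability at most

$$4\,\mathbb E\|R_{i-1}P_x\|_F^2\le16\lambda N\ell\le1/4.$$

Because $P_xv=0$, the increment (10) at step $i$ is at most $4\|R_{i-1}v\|^2$. Hence $\mathbb E\|R_Nv\|^2\le20\lambda N\le\epsilon^2/4$, and $(i,x')$ is visible with probability at least $1/2$. Therefore

$$V=\sum_{(i,x')\text{ visible}}p_{x'}\qquad\text{satisfies}\qquad\mathbb EV\ge N\delta_0/2.\tag{11}$$

*3) Counting the visible pairs.* Fix the draws. When $(I-R_N)u_z\ne0$, let $\hat u_z$ be its normalization. These atoms can be split into at most $\Pi(q)$ classes, in each of which both $u_z$ and $\hat u_z$ vary by at most $\epsilon$.

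This follows from the classical packing argument of *Dudley* [24]. Record the signs of $u_z$ against $\lfloor q/2\rfloor$ independent Gaussian vectors, and those of $\hat u_z$ against $\lceil q/2\rceil$ others. These are signs of $q$ linear functionals of $g_z$. Two atoms more than $\epsilon$ apart in either image receive the same pattern with probability at most $(1-\epsilon/\pi)^{\lfloor q/2\rfloor}<d^{-2}$. Some choice of the vectors therefore separates all such pairs.

Choose a representative of each class. If $(i,x')$ is visible with witness $z$, then $I-R_N$ annihilates the range of $P_{x_i}$. So $\hat u_z$ is the normalization of $(I-R_N)v$, and $\|\hat u_z-v\|\le2\epsilon$. By (8), the representative $z_0$ of its class satisfies

$$|u_{z_0}|_{x_i}\ge\theta/2,\qquad|\hat u_{z_0}|_{x'}\ge\theta/2.$$

For fixed $z_0$, the atoms $x'$ satisfying the second inequality have probability at most $4\lambda/\theta^2$. Hence

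$$V\le\frac{4\lambda}{\theta^2}\,\Pi(q)\,J,\qquad J=\max_z\#\{i:|u_z|_{x_i}\ge\theta/2\}.$$

Each count in $J$ is binomial with mean at most $4\lambda N/\theta^2\le1$. So $\mathbb Ee^J\le de^{e-1}$ and $\mathbb EJ\le2L$. With (11),

$$\delta_0\le\frac{16\,\Pi(q)L\lambda}{\theta^2N}\le C\,\frac{\Pi(q)L^8}{k^2}.\qquad\blacksquare$$

### C. Proof of the Main Result

Let $\Gamma$ be the set of non-void draws that collide with no other draw. Let $G$ be the matrix with blocks $B_x^TB_{x'}$ for distinct $x,x'\in\Gamma$, and zero diagonal blocks. The following lemma is proved in the Appendix.

***Lemma 4:*** If $m\le k/(CL^5)$, then $\|G\|\le1/2$ with probability at least $1-d^{-4}$.

*Proof of Theorem 1, part 1:* We may assume $m^2\delta<1$. For $C$ large, this implies $m\sqrt{\lambda\ell}\le1/32$. Consider the sums

$$\sum_{l\ne i}\|B_{x_i}^TB_{x_l}\|,\qquad\sum_{l\ne i}|v_{x_iz}|_{x_l},\qquad\sum_l|u_z|_{x_l},$$

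keeping only terms smaller than $\theta$. Apply (F4), conditionally on $x_i$ for the first two sums. By (8), except with probability $d^{-4}$, all these truncated sums are at most

$$2m\sqrt{\lambda\ell}+10\theta L\le1/8.$$

Suppose also that no two draws collide. Then the truncation removes nothing from the first sum. It removes nothing from the second when $z$ is a neighbor of $x_i$, and nothing from the third when $z$ is a neighbor of no draw.

By the first sum, the map $(e_x)\mapsto(-P_x\Delta_x)$ is a contraction of the set

$$\{(e_x):P_xe_x=e_x,\ \max_x\|e_x\|\le1\}$$

into itself. So (9) has a solution there, for every $\sigma$. Since

$$|\langle\sigma_xy_x+e_x,v\rangle|\le\sqrt2\,|v|_x,$$

the other two sums give the remaining hypotheses of Lemma 2. By Lemma 3, the total failure probability is at most $m^2\delta$ for $C$ large. ■

*Proof of Theorem 1, part 2:* Assume $\|G\|\le1/2$. Solve the linear system stating that $-e_x$ consists of the last $n$ coordinates of block $x$ of $G\,(\sigma_{x'},e_{x'})_{x'\in\Gamma}$. Its solution is unique, lies in the ranges of the $P_x$, and satisfies (9). It is linear in $\sigma$. Moreover $\|e\|\le\frac12(\|\sigma\|+\|e\|)$, so $\|e\|\le\|\sigma\|$ for every real $\sigma$.

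Consequently $\langle\Delta_x,v\rangle$ is a linear form in $\sigma$ whose coefficient vector has squared norm at most

$$2\sum_{x'\in\Gamma\setminus\{x\}}|v|_{x'}^2.$$

The same holds for $\langle y,v\rangle$, with the sum over all of $\Gamma$.

For the test vectors of Lemma 2, each term of these sums is below $\theta^2$. Apply (F4) to the corresponding truncated sums over all draws, as in part 1. Except with probability $d^{-4}$, all the squared norms are at most

$$4m\lambda+20\theta^2L\le\frac1{200L}.$$

By Hoeffding's inequality in $\sigma$, each form exceeds $1/4$ in modulus with probability at most $2d^{-6}$. There are at most $d^2$ forms, so Lemmas 2 and 4 complete the proof. ■

## VI. Examples

### A. Chebyshev Dictionaries

Call $g_1,\dots,g_d\in\mathbb R^n$ a *Chebyshev dictionary* if all its ordered $n\times n$ minors are nonzero and have the same sign. Classical examples [25], for any increasing parameters $\tau_j$ and sample points $s_i$, are:

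- the Fourier atoms $(1,\cos\tau_j,\sin\tau_j,\dots,\cos N\tau_j,\sin N\tau_j)$, with $\tau_j\in[0,2\pi)$;
- the Gaussians $(e^{-(s_i-\tau_j)^2})_{i\le n}$;
- the exponentials $(e^{-s_i\tau_j})_{i\le n}$.

By Cramer's rule, the dependency among any $n+1$ atoms has nonzero coefficients of alternating signs. This gives the following property:

**(A)** If $\langle y,g_j\rangle$ is alternately $\ge0$ and $\le0$ along $n+1$ increasing indices, then $y=0$.

Each functional thus changes sign at most $n-1$ times, so $\Pi(q)\le qn$. Also $k=n$.

***Corollary 1:*** For every Chebyshev dictionary and every prior, Theorem 1 holds with $\delta=C\log^{11}(d)/n$. In particular, fixed weights recover all signals on most supports when

$$m\ll\sqrt n/\log^{11/2}d.$$

The exponent of $n$ is optimal, for each such dictionary separately.

***Theorem 3:*** Let $\mathcal D$ be a Chebyshev dictionary, let $p_j\le1/(16n)$ for all $j$, and let $2\le m\le n$. For every $W$, the probability that WBP recovers all signals supported in $\{x_1,\dots,x_m\}$ is at most $\exp(-m^2/(3072n))$.

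*Proof:* We compare certificates with an equioscillating function, a standard device in approximation theory [26].

For small $\varepsilon>0$, placing $g_0=\sum_{i=1}^n(-\varepsilon)^{i-1}g_i$ first preserves the Chebyshev property, as the lowest order term of each new minor shows. Let $y^*$ maximize $\langle y,g_0\rangle$ subject to $|\langle y,g_j\rangle|\le1/w_j$ for $1\le j\le d$. Then $g_0$ is a positive combination of independent active normals $\pm g_j$. There must be $n$ of them, with alternating signs. So $\langle y^*,g_j\rangle=\pm1/w_j$ alternately on a set $\Lambda$ of $n$ indices. This set splits the other indices into at most $n+1$ gaps.

Suppose that $g_j-g_{j'}$ is recovered, where $j\ne j'$ lie in one gap. Strict complementarity [27] gives a certificate $y$ as in (2). On $\Lambda$, both $y^*+y$ and $y^*-y$ have the strict signs of $y^*$. On $(j,j')$, their weak signs are $(+,-)$ and $(-,+)$ respectively. One of them contradicts (A). So recovery fails for some signal whenever two distinct atoms of the support share a gap.

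Put $\eta=1/(16n)$. Cut each gap into blocks with probability in $[\eta,2\eta)$, and pair the blocks within each gap. The unused probability is at most $n\eta+3(n+1)\eta<1/2$, so there are at least $2n$ pairs.

Let $X$ count the pairs whose first block is hit by the first $\lfloor m/2\rfloor$ draws. Each of these draws increases $X$ with conditional probability at least $1/16$. The remaining draws miss all the partner blocks with probability at most $e^{-sX}$, where $s=m/(32n)$. Finally,

$$\mathbb Ee^{-sX}\le(1-s/32)^{\lfloor m/2\rfloor}\le\exp\big(-m^2/(3072n)\big).\qquad\blacksquare$$

### B. A Toy Example for BP

Take the Fourier atoms with $n=2N+1$. Use the $2N$ parameters $\pi l/N$, together with any $n^2$ parameters in the arc $(0,\pi/N)$, and let $p$ be uniform. All atoms have the same norm and likelihood, so any weighting based on these two quantities is plain BP.

The function $\cos N\tau$ equioscillates on $n-1$ of the parameters, which is enough for the argument of Theorem 3. Hence BP fails on every difference of two atoms from the arc, and so on almost every support of size two. Corollary 1 provides weights that succeed on most supports of size $n^{1/2-o(1)}$. This holds however tightly the parameters are clustered.

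### C. Several Parameters and General Dictionaries

By *Warren's* theorem [28], $q\ge s$ polynomials of degree at most $r$ in $s$ variables have at most $(4erq/s)^s$ strict sign patterns. This gives $\Pi(q)\le(4eq)^sn$ for three families in $s$ variables:

- all monomials up to a given total degree;
- real Fourier measurements on a centered cube of frequencies, after a half-angle substitution;
- Gaussian blur sampled on a regular cubic grid, after an exponential substitution.

In each case almost every choice of $d\ge n$ parameter values has $k=n$. For fixed $s$ and $\log d=n^{o(1)}$, Theorem 1 then recovers most supports of size $n^{1/2-o(1)}$, for every prior. After collisions are deleted, it recovers random signals with up to $n^{1-o(1)}$ atoms.

Without any parametric structure we still have $\Pi(q)\le d$. Every dictionary therefore has weights that recover most supports of size $m\ll k/(\sqrt d\,\log^4d)$.

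## VII. Conclusions

A distribution on the atoms is enough prior information to remove coherence from the hypotheses of exact recovery on most supports. What remains is a comparison between the growth function and the square of the spark. For Chebyshev dictionaries and diffuse priors, this determines the best performance of fixed weights up to logarithmic factors.

The result has three limitations. The weights come from a fixed point theorem, and we give no efficient way to compute them. The guarantees are for noiseless signals, since no uniform stability bound is possible when atoms may be arbitrarily close. Finally, Theorem 1 says nothing once $\Pi(q)$ reaches $k^2$, and we do not know whether the spark alone suffices for all dictionaries of polynomial size.

## Appendix

*Proof of Lemma 4:* Bisect $\{1,\dots,m\}$ recursively, using at most $2L$ levels. Each ordered pair of distinct indices lies in exactly one product $I\times I'$ of sibling sets, and there are fewer than $2m$ such products. At a given level they use disjoint rows and disjoint columns. If $G_{I,I'}$ denotes the corresponding part of $G$, then

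$$\|G\|\le2L\max\|G_{I,I'}\|.$$

Fix $I,I'$ and put $\Phi=[B_{x_i}]_{i\in I}$. By (F4) and (5),

$$\|\Phi\|^2\le2m\lambda+10\ell L\le11\ell L.$$

For each $z\in\Omega$, apply (F4) to $\sum_{i\in I}\|B_{x_i}^TB_z\|^2$, keeping only terms below $(\theta/L)^2$. By (8), every $z$ that collides with no $x_i$, $i\in I$, satisfies

$$\|\Phi^TB_z\|^2\le\kappa:=2m\lambda\ell+10\theta^2/L.$$

Condition on draws in $I$ for which these bounds hold. For $l\in I'$, put $X_l=\Phi^TB_{x_l}B_{x_l}^T\Phi$ if $x_l$ collides with none of those draws, and $X_l=0$ otherwise. These matrices are independent, with $\|X_l\|\le\kappa$ and $\|\mathbb EX_l\|\le11\lambda\ell L$. A last application of (F4) gives

$$\|G_{I,I'}\|^2\le\Big\|\sum_{l\in I'}X_l\Big\|\le42m\lambda\ell L+100\theta^2.$$

Hence

$$\|G\|^2\le168m\lambda\ell L^3+400\theta^2L^2\le1/4$$

when $m\le k/(CL^5)$. The total failure probability is at most $2m(d+2)d^{-7}\le d^{-4}$. ■
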